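# THE LASSO FROM A FEATURE SUBSAMPLE: CONSISTENT EVALUATION AND A TOWER-TYPE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subset regression treats the $p$ features as a finite population and works with a random sample of them. We ask whether such a sample determines how much variation the lasso on all features explains. We fix the sampling fraction and the normalized penalty. We assume that the mean squared response and the spectrum of $X^\top X/n$ are bounded, and that the normalized lasso coefficients have a bounded fourth moment. For every positive sampling fraction, we construct a uniformly consistent estimator. For every fraction below one, however, any estimator has worst-case error at least $C^{-\log^*p}$ for large $p$, where $\log^*$ is the inverse of the tower function. This holds even for nearly orthonormal designs with $n>p$ and adaptively chosen features. Under the corresponding conditions, the ridge criterion can be estimated with error at most $p^{-c/\log\log p}$. Our consistency proof does not give a rate matching the lower bound.

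**Key words and phrases:** Feature subset, information percolation, lasso, minimax lower bound, moment problem, survey sampling.

## 1. Introduction

When features are numerous or expensive, an analyst may read only some of them. Zhu, Liang and Ruppert (2023) justify this by a principle of survey sampling: the features form a finite population, so a random sample should stand in for the whole. Their method, ENSURE, averages ridge regressions on sampled features. They leave open when a subset is adequate, and what happens if the $l_2$ penalty is replaced by the $l_1$ penalty of the lasso (Tibshirani (1996)).

To judge a subset, one must compare it with a fit that was never computed. We therefore ask whether the sampled features reveal how well the full fit would have done. This is a question about evaluating that fit, which is different from reproducing its individual predictions.

For a dense lasso fit and a design with bounded spectrum, we show that the answer is yes. Any fixed fraction of the features gives a consistent estimate of the explained variation, without a probability model for the design. The result follows from a general theorem on bounded nonlinear iterations, which also covers box-constrained logistic regression and support vector machines.

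We then show that convergence is necessarily extremely slow. Even with 99% of the features, a small worst-case error $\varepsilon$ requires $p$ to exceed a tower $2^{2^{\cdot^{\cdot^{2}}}}$ whose height is proportional to $\log(1/\varepsilon)$. Ridge regression has no such obstruction. Thus the choice of penalty decides whether the survey sampling principle comes with a usable uniform guarantee.

The closest earlier work is Kong and Valiant (2018). They estimate the error of the best linear predictor from fewer observations than features, and ask for extensions to other models and losses. Chun, Chung and Lee (2025) estimate spectral moments when both rows and columns are sampled. Both papers rely on polynomials in a covariance matrix, which do not describe the lasso. Hayashi and Yoshida (2016) estimate the minimum of a quadratic function from a submatrix, under a scaling in which the subproblem is already consistent. Randomly sampled covariates also appear in the study of omitted variables (Altonji, Elder and Taber (2005); Diegert, Masten and Poirier (2026)).

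Our lower bound uses moment matching, which produces a single logarithm for nonsmooth functionals (Lepski, Nemirovski and Spokoiny (1999); Cai and Low (2011)). The new step is to iterate it inside one well-conditioned convex problem. We control the iteration by information percolation (Polyanskiy and Wu (2020); Abbe and Boix-Adserà (2020)). Tower-type bounds are familiar from graph regularity (Gowers (1997)), but we know of none for estimating a regression functional.

Section 2 constructs the estimator, Section 3 gives the lower bound, and Section 4 treats ridge regression. Section 5 concludes. Proofs are in the Appendices.

**Notation.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $l_1$ norms, and $\|A\|$ for the operator norm. For $u,v\in\mathbb R^p$, let $\langle u,v\rangle=u^\top v/p$ and $\|v\|_s=(p^{-1}\sum_k|v_k|^s)^{1/s}$. Products and functions of vectors are coordinatewise. The number $\log^*p$ is the least height of a tower of twos that is at least $p$. Constants $c,C>0$ do not depend on $n$, $p$ or the data.

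## 2. Evaluating the Lasso Using Feature Sampling

### 2.1. Problem setting

The data $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ are nonrandom. For fixed $\lambda>0$, a lasso solution $\hat\beta$ minimizes
$$n^{-1}|y-X\beta|^2+2\lambda p^{-1/2}|\beta|_1 .$$
This is the usual scaling for dense signals when $n$ and $p$ are comparable. Put $b=p^{1/2}\beta$, $\Sigma=X^\top X/n$ and $g=p^{1/2}X^\top y/n$. The criterion equals $|y|^2/n-Q(b)$, where
$$Q(b)=p^{-1}(2g^\top b-b^\top\Sigma b-2\lambda|b|_1).$$
Our target is the explained variation
$$\theta=\max_bQ(b)=n^{-1}|X\hat\beta|^2. \tag{2.1}$$
The second equality follows from the optimality conditions.

Fix $\kappa>1$ and $B>0$. Let $\mathcal C_p$ contain all data sets, with any $n$, such that
$$|y|^2\le n,\qquad \|\Sigma\|\le\kappa,\qquad \|b^*\|_4\le B\ \text{ for some maximizer } b^* \text{ of } Q. \tag{2.2}$$
The last condition plays the role of condition (2.7) of Zhu, Liang and Ruppert (2023). It prevents a few features, which the sample could miss, from carrying the fit.

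Fix $f\in(0,1)$. We observe $y$ and $\lfloor fp\rfloor$ columns of $X$, drawn uniformly without replacement. The minimax error is
$$\mathcal R_p=\inf_{\hat\theta}\sup_{\mathcal C_p}\mathrm E|\hat\theta-\theta|.$$

Rescaling the subset lasso does not solve the problem. With orthonormal columns it explains about $f\theta$, whereas if each such column occurs twice it explains about $(2f-f^2)\theta$.

### 2.2. Sampling a nonlinear iteration

An *instance* is a $p\times p$ matrix $A$ with $\|A\|\le1$, together with a label vector $u_k$ of fixed dimension for each index $k$. Call a function *smooth* if it and its first two derivatives are bounded and continuous.

A *rule of depth $0$* has the form $v_k=\phi(u_k)$. A *rule of depth $t+1$* has the form
$$v_k=\phi\{u_k,(Av^1)_k,\ldots,(Av^d)_k\}, \tag{2.3}$$
where $v^1,\ldots,v^d$ are rules of depth at most $t$. In both cases $\phi$ is smooth and does not depend on $p$ or the instance. Sums and products of rules are rules, with no increase in depth.

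**Theorem 1.** *For every rule $v$, every $f\in(0,1)$ and every $\varepsilon>0$, there is an estimator of $p^{-1}\sum_kv_k$ with mean absolute error at most $\varepsilon+Cp^{-1/2}$ on every instance. It uses only the labels and the principal submatrix of $A$ on a uniform sample of $\lfloor fp\rfloor$ indices. The constant $C$ depends on $v$, $f$ and $\varepsilon$.*

The difficulty is that a subset estimate of $(Av^i)_k$ has noise that does not vanish as $p$ grows, so applying $\phi$ creates bias. Products of independent estimates remove the bias when $\phi$ is a polynomial. However, $(Av^i)_k$ can be as large as $p^{1/2}$, and a few such coordinates would dominate the polynomial. We use a pilot subset to suppress them.

### 2.3. Estimation on a feature subset

**Algorithm 1.** Subset evaluation of the lasso.

- **Approximate:** Write a fixed number of proximal gradient steps, followed by evaluation of $Q$, as a rule.
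- **Sample:** Replace each multiplication by $A$ with inverse-probability-weighted sums over independent feature subsets.
- **Combine:** Replace each nonlinearity with a polynomial in these sums, multiplied by a pilot cutoff. Average the result over one further subset.

Lemma A.2 specifies the cutoffs and polynomials. Like ENSURE, the estimator is an ensemble over feature subsets, but its members are multiplied as well as added.

**Theorem 2.** *For all fixed $\lambda,B>0$, $\kappa>1$ and $f\in(0,1)$, we have $\mathcal R_p\to0$ as $p\to\infty$.*

No lower bound on the eigenvalues of $\Sigma$ is needed. The same argument allows other losses, with the individuals sampled too.

**Corollary 1.** *Let $L:\mathbb R\to\mathbb R$ be convex and Lipschitz. Suppose that $y_i\in\{-1,1\}$, $\|\Sigma\|\le\kappa$ and $\kappa^{-1}\le n/p\le\kappa$. With $x_i$ denoting the $i$th row of $X$, the value*
$$\min_{\max_k|b_k|\le B}\Big\{n^{-1}\sum_iL(y_ix_i^\top b/p^{1/2})+\lambda|b|_1/p\Big\}$$
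*has a uniformly consistent estimator that reads only the submatrix on random fractions $f$ of the rows and columns, and the corresponding responses.*

## 3. A Lower Bound on the Estimation Error

**Theorem 3.** *For all fixed $\lambda,B>0$, $\kappa>1$ and $f\in(0,1)$, there is a constant $C$ such that, for all sufficiently large $p$,*
$$\mathcal R_p\ge C^{-\log^*p}. \tag{3.1}$$
*The bound holds for any prescribed $n>p$. It persists if $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, and if each of the $\lfloor fp\rfloor$ columns is chosen after seeing $y$ and the previously chosen columns.*

The proof arranges features in layers and attaches hidden signs to them. Each sign selects one of two distributions that have identical moments but different mean positive parts. Soft thresholding responds to the positive part, so the lasso carries the signal to the next layer at the cost of a constant factor.

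The statistician sees the same quantities through Gaussian noise, which makes distributions with equal moments very hard to distinguish. If the signs in one layer can be guessed with advantage $\delta$, the advantage in the next is at most about $\exp(-c\delta^{-1/4})$. After $\log^*p$ layers the sample has essentially no information about the signs, while their effect on $\theta$ is still at least $C^{-\log^*p}$.

**Remark 1.** The hard designs are nearly orthonormal, so the full lasso is easy to compute on them. The obstruction is a lack of information. Neither additional observations nor data-driven feature sampling removes it.

## 4. Comparison with Ridge Regression

For ridge regression, the analogue of (2.1) is
$$\theta^{\rm RR}=\max_bp^{-1}(2g^\top b-b^\top\Sigma b-\lambda|b|^2).$$

**Theorem 4.** *Fix $\lambda,B,\kappa$ and $f$. Suppose that (2.2) holds with $b^*$ the ridge solution. For all sufficiently large $p$, an estimator based on $y$ and $\lfloor fp\rfloor$ uniformly sampled columns satisfies*
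$$\mathrm E|\hat\theta-\theta^{\rm RR}|\le p^{-c/\log\log p}.$$

The slow convergence in Theorem 3 therefore comes from the nonlinearity of the lasso.

## 5. Conclusion

Under (2.2), a fixed fraction of the features determines the explained variation of the lasso in the limit. No estimator can guarantee convergence faster than an inverse-tower rate, whereas ridge regression admits a nearly polynomial rate.

Three questions remain. First, the exact order of $\mathcal R_p$ is unknown, because the nested approximations behind Theorem 2 do not match (3.1). Second, the bounded spectrum excludes strong factor structure, and we have not proved consistency without it. Third, Theorem 3 concerns the worst case and its constant is very large. It would be useful to find checkable conditions under which the lasso can be evaluated as quickly as ridge regression.

## Appendices

## A. Proofs of the Consistency Results

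Extend the labels by finitely many independent Bernoulli *marks*, identically distributed over $k$. Designate some of them as *inclusion marks*. A *sampled rule* is a rule in which $A$ is applied only to vectors that have an inclusion mark as a factor. Its *rate* is the sum of the success probabilities of its inclusion marks.

The value of a sampled rule at $k$ depends only on the part of the instance indexed by $k$ and the included indices. Expectations in this appendix are over the marks.

### A.1. Two lemmas

**Lemma A.1.** *For every rule $v$ with random marks, there is a constant $C$ such that, for every instance, every $|z|\le1$ and every $x>0$,*
$$\Pr\{|z^\top(v-\mathrm Ev)|>x\}\le2e^{-x^2/C}.$$

**Proof.** Fix the marks, and fix replacement marks for each index. Let $J_{kj}$ be the change in $v_k$ when only the marks at $j$ are replaced. We show by induction on depth that $\|J\|\le C$.

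For a mark itself, this matrix is diagonal with entries at most one in absolute value. Multiplication by $A$ does not increase its norm. If $J^1,J^2,\ldots$ are the matrices for the arguments of $\phi$, Taylor's formula gives
$$J=\sum_i\operatorname{diag}(\partial_i\phi)J^i+E,\qquad |E_{kj}|\le C\sum_i(J^i_{kj})^2.$$
Every absolute row and column sum of $E$ is at most $C\sum_i\|J^i\|^2$. Schur's test bounds $\|E\|$ and completes the induction.

Thus the squared one-index changes in $z^\top v$ sum to at most $C$. We use the following fact (Boucheron, Lugosi and Massart (2013), Theorem 6.7). Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le C$, then $\Pr(Z-\mathrm EZ>x)\le e^{-x^2/(2C)}$. Apply this to $\pm z^\top v$. ∎

**Lemma A.2.** *For every rule $v$ of depth $t$ and all $q,\varepsilon\in(0,1)$, there is a sampled rule $\hat v$, of depth at most $t$ and rate at most $q$, such that $\|\mathrm E\hat v-v\|_2\le\varepsilon$ on every instance.*

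**Proof.** Depth zero is immediate. Assume the claim for all rules of depth at most $t$, with labels of any dimension, and let $v$ be as in (2.3).

*Step 1: the pilot.* Choose sampled rules $\hat v^i$ of total rate at most $q/4$ with $\|\mathrm E\hat v^i-v^i\|_2\le\varepsilon$. With a fresh inclusion mark $\xi$ of rate $q/4$, put
$$Z^i=A(4\xi\hat v^i/q),\qquad F^i=\mathrm EZ^i=A\,\mathrm E\hat v^i.$$
Write $Z_k,F_k\in\mathbb R^d$ for the values at $k$. Since $\phi$ is Lipschitz, $\|\phi(u,F)-v\|_2\le C_\phi\varepsilon$, where $C_\phi$ depends only on $\phi$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported, and equal to one on a large ball. Put $w_k=\mathrm E\chi(Z_k)$. The norms $\|Z^i\|_2$ are uniformly bounded, so we can choose the ball to make $\|1-w\|_2\le\varepsilon$ on every instance. The rows of $A$ have length at most one, so Lemma A.1 gives
$$w_k\le C\exp(-c|F_k|^2). \tag{A.1}$$

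*Step 2: the polynomial.* There is a polynomial $P(u,x)=\sum_\alpha c_\alpha(u)x^\alpha$, with smooth coefficients, such that
$$C e^{-c|x|^2}|P(u,x)-\phi(u,x)|\le\varepsilon\quad\text{for all }u,x.$$
To obtain it, cut off $\phi$ in $x$ outside a large ball, periodize, and take a Fejér mean. This trigonometric polynomial is bounded by $\sup|\phi|$ and approximates $\phi$ on the ball, uniformly in $u$. Then replace each sine and cosine by a Taylor polynomial. The remainders, multiplied by $e^{-c|x|^2}$, tend uniformly to zero.

It follows that $\|wP(u,F)-v\|_2\le C_\phi\varepsilon$.

*Step 3: the monomials.* It remains to approximate each $wF^\alpha$ arbitrarily well by the mean of a sampled rule of depth at most $t+1$. This rule may use the pilot marks, and further marks of arbitrarily small rate. We use induction on $|\alpha|$. For $\alpha=0$, take $\chi(Z)$.

Suppose the assertion holds for $m=wF^\alpha$, and consider $mF^i$. By (A.1), $|m_k|\le C/(1+|F_k|^2)$.

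Regard the marks of $\hat v^i$ as ordinary labels, and apply the hypothesis for depth $t$ to $\hat v^i$ itself. This gives a sampled rule $\tilde v$ of arbitrarily small rate and arbitrary accuracy $\varepsilon'$. Supply those labels with fresh simulated copies of the old marks, which are not inclusion marks. Jensen's inequality gives $\|\mathrm E\tilde v-\mathrm E\hat v^i\|_2\le\varepsilon'$.

With a fresh inclusion mark $\tilde\xi$ of small rate $\tilde q$, put $\tilde Z=A(\tilde\xi\tilde v/\tilde q)$ and $\tilde F=\mathrm E\tilde Z$. Then $\|\tilde F-F^i\|_2\le\varepsilon'$. By Lemma A.1, all coordinates of $\tilde Z$ have variance at most some constant $V$.

Take a smooth truncation $T$ with $|T(x)-x|\le(|x|-M)_+$. Since $(x-M)_+\le x^2/(4M)$,
$$|\mathrm ET(\tilde Z_k)-F^i_k|\le2|\tilde F_k-F_k^i|+\{(F_k^i)^2+V\}/M.$$
Consequently,
$$\|m\,\mathrm ET(\tilde Z)-mF^i\|_2\le C\varepsilon'+C(1+V)/M.$$
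Choose $\varepsilon'$ small and then $M$ large. Finally, choose a sampled rule $\hat m$, independent of $\tilde Z$, with $\|\mathrm E\hat m-m\|_2\le\varepsilon'/\sup|T|$. The mean of $\hat mT(\tilde Z)$ is then arbitrarily close to $mF^i$.

There are finitely many monomials, so their additional rates can sum to at most $q/2$. Rescaling $\varepsilon$ finishes the proof. ∎

### A.2. Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Take $\hat v$ from Lemma A.2 with $q=f/4$, and a fresh inclusion mark $\xi$ of rate $q$. The statistic $(pq)^{-1}\sum_k\xi_k\hat v_k$ has bias at most $\varepsilon$. By Lemma A.1, its variance is at most $C/p$.

The included set is uniform given its size. That size is at most $\lfloor fp\rfloor$ except with exponentially small probability, so the set can be drawn inside the observed sample. On the exceptional event, report zero. ∎

**Theorem 2.** Clipping $b^*$ to $[-M,M]$ preserves its signs. By the optimality conditions, this reduces $Q$ by at most
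$$\kappa\|(|b^*|-M)_+\|_2^2\le\kappa B^4/M^2.$$

Let $A=I-\Sigma/\kappa$. Let $S$ be soft thresholding at $\lambda/\kappa$, followed by clipping at $M$. The proximal gradient iteration for the problem on $[-M,M]^p$ is
$$b^{t+1}=S(Ab^t+g/\kappa),\qquad b^0=0.$$
If the smooth part of a convex objective has a $\Lambda$-Lipschitz gradient, this method has error at most $\Lambda|b^0-b^{\rm opt}|^2/(2t)$ after $t$ steps (Beck and Teboulle (2009), Theorem 3.1). Here that error is at most $\kappa M^2/t$. We can therefore fix $M$ and $t$ so that $|Q(b^t)-\theta|\le\varepsilon$ on $\mathcal C_p$.

Replacing $S$ by a sufficiently close smooth function makes $b^t$ a rule with labels $g_k$, and changes $Q(b^t)$ by at most $\varepsilon$. Moreover,
$$Q(b)=\langle b,2g-\kappa b+\kappa Ab\rangle-2\lambda\|b\|_1.$$
The vector $b^t$ is bounded, $\|g\|_2^2\le\kappa$, and $\|Ab^t\|_2\le\|b^t\|_2$. Smoothly truncating $g$ and $Ab^t$, and smoothing the absolute value, therefore changes this expression by an arbitrarily small amount.

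Hence $\theta$ is uniformly within $3\varepsilon$ of the average of a rule. Theorem 1 gives $\limsup_p\mathcal R_p\le4\varepsilon$. ∎

**Corollary 1.** Convolve $L$ with a narrow smooth density. This changes $L$ uniformly little, preserves convexity, and makes $L'$ smooth. Take one index for each row and column, labelled by its type and by $n/p$. Let $A$ be the symmetric matrix with off-diagonal blocks $\operatorname{diag}(y)X/(\kappa p^{1/2})$ and its transpose. Then $\|A\|\le1$.

Each proximal gradient step consists of two multiplications by $A$ and bounded coordinatewise maps. Smoothing and truncation as above show that the optimal value is uniformly close to the average of a rule. Apply the proof of Theorem 1, drawing the included rows and columns inside their respective samples. ∎

## B. Proof of Theorem 3

### B.1. The construction

We use a version of the moment-indeterminate example of Stieltjes (1894). For $\sigma=\pm1$, let $\nu_\sigma$ have density
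$$\tfrac14e^{-\sqrt{|x|}}\big(1-\sigma\cos\sqrt{|x|}\big).$$
The integral $\int_0^\infty t^me^{-t}\cos t\,dt=m!\operatorname{Re}(1-\mathrm i)^{-m-1}$ vanishes when $m\equiv1\pmod4$. Hence $\nu_+$ and $\nu_-$ are symmetric probability laws with identical moments. If $\sigma$ is uniform and $h\sim\nu_\sigma$, then $\sqrt{|h|}$ has density $te^{-t}$, and
$$\mathrm E\sigma h_+=3/4,\qquad \mathrm Eh^2=120,\qquad \mathrm Eh^4=9!. \tag{B.1}$$

*Constants.* Put $q=(1+f)/2$, $\gamma=1/200$ and $K=2\cdot9!$. Let $\tau\le1/(2K)$ be a small absolute constant, fixed in Lemma B.3. Put $\alpha=(\tau/4)^{1/4}$, and choose an integer $R\ge2$ with $q^R\gamma^{-4}\le\tau/4$. Then choose $\eta>0$ sufficiently small in terms of these constants, $\lambda$ and $\kappa$. Constants multiplying $\eta$ below do not depend on $\eta$. Set
$$r=\log^*p,\qquad a=\tfrac12(\eta\alpha/2)^r,\qquad D=\lfloor(a^3p)^{1/r}\rfloor.$$
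Then $D^r\sim a^3p$, and $D$ eventually exceeds every fixed power of $\log p$.

*Layers.* There are layers $0,\ldots,r$, each with node set $\{1,\ldots,D\}^r$. Join node $k$ of layer $j-1$ to node $i$ of layer $j$ if they agree outside coordinate $j$. These edges form disjoint complete bipartite *blocks of level $j$*, each with $D$ inputs and $D$ outputs. The inputs of such a block lie in distinct components of the graph on layers $0,\ldots,j-1$.

Independently for each node, draw a uniform sign $\sigma_i$ and then $h_i\sim\nu_{\sigma_i}$. Each node has $R$ features, called its copies. For each edge, draw independent standard normals $G_{ik},M_{ik1},\ldots,M_{ikR}$, and let $\bar M_{ik}$ be the mean of the $M_{ikc}$. Define
$$W_{i,kc}=\frac\alpha R\Big(\frac{h_i\sigma_k}{D}+\frac{\gamma G_{ik}}{\sqrt D}\Big)+\frac{M_{ikc}-\bar M_{ik}}{\sqrt D}. \tag{B.2}$$
The last term cancels when summed over copies, but masks the first term if a copy is missing.

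Let $\Sigma$ have unit diagonal, entry $-\eta W_{i,kc}$ between copy $c$ of $k$ and every copy of $i$, and zeros elsewhere. Set $g=\lambda+1\{\sigma_k=1\}$ on layer zero, $g=\lambda$ on the other layers, and $g=0$ on unused features. For $s=\pm1$, obtain $g^s$ by adding $sa\sigma_i$ on the copies of each node $i$ of layer $r$. The fraction of features used is
$$\pi=(r+1)RD^r/p\sim(r+1)Ra^3.$$

Call a block *good* if its outputs satisfy $\sum_ih_i^4\le KD$ and each of its $R+1$ Gaussian matrices has norm at most $3\sqrt D$. Let $\mathcal G$ be the event that all blocks are good. Its complement has probability smaller than any fixed negative power of $p$. This follows from the Gaussian norm bound, and from Hoeffding's inequality after truncating $|h_i|$ at $\log^3p$.

On $\mathcal G$, we have $\|\Sigma-I\|\le C\eta\le\min(1/2,1-1/\kappa)$. Whenever $\Sigma\succeq I/2$, strong convexity makes the lasso solution a $2$-Lipschitz function of $g$.

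### B.2. Three lemmas

Consider the lasso restricted to layers $0,\ldots,j$, with linear term $g$. Its solution is equal across the copies of any node in layer $j$. Let $x_i^j$ be this value if all blocks in the component of $i$ are good, and zero otherwise. By symmetry,
$$A_j=\mathrm E\sigma_ix_i^j,\qquad N_j=\{\mathrm E(x_i^j)^2\}^{1/2}$$
do not depend on $i$.

**Lemma B.1.** *For large $p$, $A_r\ge a$.*

**Proof.** We have $A_0=1/2$ and $N_0\le20A_0$. Suppose that $N_{j-1}\le20A_{j-1}$.

Let $\psi(x)$ be the soft threshold of $\lambda+x$ at $\lambda$. It is $1$-Lipschitz, vanishes at zero, and satisfies $|\psi(x)-x_+|\le x^2/\lambda$.

Work on a good component of layers $0,\ldots,j$, with norms normalized within a layer of that component. Let $x'$ be the solution on layer $j-1$. Optimality and Lipschitz dependence give
$$x^j=\psi(\eta Wx'),\qquad \|x'-x^{j-1}\|_2\le C\eta\|x^j\|_2.$$
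Therefore
$$\|x^j\|_2\le C\eta\|x^{j-1}\|_2,\qquad \|x^j-\psi(\eta Wx^{j-1})\|_2\le C\eta^3\|x^{j-1}\|_2.$$
The first inequality also shows that $N_j\le1$ for every $j$.

Because $x^{j-1}$ is equal across copies, the masks cancel:
$$(Wx^{j-1})_i=\alpha h_i\,D^{-1}\sum_k\sigma_kx_k^{j-1}+\alpha\gamma D^{-1/2}\sum_kG_{ik}x_k^{j-1}.$$
The inputs come from independent components. The first average is thus independent of $h_i$, with mean $A_{j-1}$ and variance at most $N_{j-1}^2/D$. The second term has root mean square $\alpha\gamma N_{j-1}$.

Combining these bounds, and using Hölder's inequality on bad components, we obtain
$$\{\mathrm E(x_i^j-\eta\alpha A_{j-1}(h_i)_+)^2\}^{1/2}\le\eta\alpha N_{j-1}\{\gamma+C\eta+o(1)\}\le\eta\alpha A_{j-1}/4,$$
uniformly in $j$. By (B.1), $A_j\ge\eta\alpha A_{j-1}/2$ and $N_j\le8\eta\alpha A_{j-1}\le16A_j$. The induction proves the lemma. ∎

**Lemma B.2.** *For either linear term $g^s$, the solution satisfies $\mathrm E(\|b^*\|_4^4\,1_{\mathcal G})\le C\pi$.*

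**Proof.** For a set $U$ of nodes, let $\mathcal G_U$ be the event that the inequalities defining good blocks hold after restriction to $U$. On this event, let $b^U$ solve the restricted problem. Write $b_i^U\in\mathbb R^R$ for its values at node $i$, and put
$$m=\max_{U,\,i\in U}\mathrm E(|b_i^U|^4\,1_{\mathcal G_U})<\infty.$$

Let $U'=U\setminus\{i\}$ and $z=\Sigma_{i,U'}b^{U'}$. The vector $(b^{U'},0)$ solves the problem on $U$ if its linear term at $i$ is replaced by $z$. Hence $|b_i^U|\le2|g_i^s-z|$ on $\mathcal G_U\subseteq\mathcal G_{U'}$.

The variables $\sigma_i,h_i$ and the Gaussians on edges at $i$ are independent of the system on $U'$. Let $v^2$ be $D^{-1}$ times the sum of $|b_k^{U'}|^2$ over the at most $2D$ neighbors of $i$ in $U'$.

Conditionally on that system, the Gaussian part of $z$ has variance at most $C\eta^2v^2$. On $\mathcal G_{U'}$, the remaining part is at most $C\eta(1+|h_i|)v$ by the Cauchy–Schwarz inequality. Jensen's inequality gives $\mathrm E(v^41_{\mathcal G_{U'}})\le4m$.

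Thus $m\le C+C\eta^4m$, so $m\le C$. Sum over the nodes. ∎

We next describe what a sample reveals. Include each feature independently with probability $q$. Set $w_k=\gamma^{-2}$ if all copies of $k$ are included, and $w_k=\alpha^2$ otherwise. Then $\mathrm Ew_k^2\le\tau/2$.

The observed entries of (B.2) can be simulated from
$$Y_{ik}=(w_k/D)^{1/2}h_i\sigma_k+Z_{ik}, \tag{B.3}$$
where the $Z_{ik}$ are independent standard normals. This is immediate when all copies of $k$ are included. Otherwise, at most $R-1$ of the variables $M_{ikc}-\bar M_{ik}$ are involved, and their covariance is at least $I/R$. Given $h_i\sigma_k$, the observed entries form a Gaussian shift of squared Mahalanobis length at most $\alpha^2h_i^2/D$. They can therefore be generated from (B.3) and independent noise.

Let $\mathcal D_j$ contain the signs of layer zero and all $(w_k,Y_{ik})$ in blocks of level at most $j$. For a node $i$ of layer $j$, let $\sigma_{-i}$ denote the other signs in that layer. Define $\delta_j$ as the total variation distance between the laws of $(\mathcal D_j,\sigma_{-i})$ given $\sigma_i=1$ and given $\sigma_i=-1$.

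**Lemma B.3.** *If $\tau$ is a sufficiently small absolute constant, then $\delta_r\le2p^{-9}$ for large $p$.*

**Proof.** Fix an output $i$ of a block of level $j$, and write $\delta=\delta_{j-1}$.

*Step 1: reduction to one block.* Reveal all signs of layer $j-1$ except the inputs of this block. Also reveal $|h_{i'}|$ for its other outputs. The other blocks of level $j$, and the signs $\sigma_{-i}$, can then be simulated from the revealed variables.

The inputs lie in independent components. For each input, the two conditional laws of the information from its component have distance $\delta$. They can be written as $(1-\delta)P_0+\delta P_\pm$. We may therefore replace that information by revealing each input sign independently with probability $\delta$.

Let $\mathcal F$ consist of these revealed input signs, the weights $w_k$, and all $|h_{i'}|$ and $Y_{i'k}$ in the block with $i'\ne i$. It is independent of $(\sigma_i,h_i)$. Except with probability $p^{-9}$,
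$$\sum_{i'\ne i}h_{i'}^4\le KD,\qquad \sum_kw_k^2\le\tau D. \tag{B.4}$$
Condition on weights and magnitudes satisfying (B.4). Draw two independent copies $\sigma,\sigma'$ of the input signs from their posterior given $\mathcal F$, and put
$$\rho=D^{-1}\sum_kw_k\sigma_k\sigma'_k.$$

*Step 2: moments of the overlap.* We claim that, for a standard normal $Z$ and all integers $l\ge0$,
$$\mathrm E\rho^l\le\mathrm E(2\delta\sqrt\tau+Z/\sqrt D)^l. \tag{B.5}$$
Expansion gives
$$\mathrm E\rho^l=D^{-l}\sum_{k_1,\ldots,k_l}w_{k_1}\cdots w_{k_l}\,\mathrm E\big[\{\mathrm E(\sigma_{k_1}\cdots\sigma_{k_l}\mid\mathcal F)\}^2\big]. \tag{B.6}$$

We compare Gaussian observations with erasures, as in Polyanskiy and Wu (2020). Suppose that $\zeta=\pm1$, $\Pr(\zeta=1)=t$, and $Y=\mu\zeta+N(0,1)$ has conditional densities $\varphi_\pm$. By the Cauchy–Schwarz inequality,
$$\frac{\operatorname{Var}\{\mathrm E(\zeta\mid Y)\}}{\operatorname{Var}\zeta}=\int\frac{t(1-t)(\varphi_+-\varphi_-)^2}{t\varphi_++(1-t)\varphi_-}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le\mu^2.$$
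Every conditional mean given $\zeta$ is affine in $\zeta$. Thus, replacing $Y$ by an observation that reveals $\zeta$ with probability $\min(1,\mu^2)$ cannot decrease the second moment of any posterior mean.

Apply this to one edge at a time, conditionally on all other observations, with $\zeta=\operatorname{sign}(h_{i'})\sigma_k$. We obtain a random graph in which edge $i'k$ is present independently with probability at most $w_kh_{i'}^2/D$. Join each revealed input to an extra vertex, the root.

All underlying signs are independent and uniform. Hence the squared posterior mean in (B.6) is now zero unless every component without the root contains an even number of $k_1,\ldots,k_l$, counted with multiplicity.

In that event, there are edge-disjoint paths that pair some indices and join the others to the root. Indeed, in a tree, a pairing of least total length has edge-disjoint paths. Apply this in a spanning tree of each component, adding the root if parity requires it, and cut paths at the root.

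By (B.4), the expected number of paths between distinct inputs $k,k'$ that avoid the root is at most
$$\frac{Kw_kw_{k'}}D\sum_{m\ge0}(K\tau)^m\le\frac{2Kw_kw_{k'}}D.$$
Probabilities of edge-disjoint paths multiply. In the union bound for (B.6), each index joined to the root therefore contributes at most $\delta\sqrt\tau(1+2K\tau)\le2\delta\sqrt\tau$. Each pair, allowing equal indices, contributes at most $(\tau+2K\tau^2)/D\le1/D$. Summing over partial pairings gives (B.5).

*Step 3: moment matching.* For $u\ge1$, let $\omega$ be $\nu_+-\nu_-$ restricted to $[-u^2,u^2]$, and put $\Delta_l=\int x^l\,d\omega$. The restriction discards mass at most $Cue^{-u}$.

We always have $|\Delta_l|\le2u^{2l}$. If $2l+1\le u/2$, equality of the untruncated moments gives
$$|\Delta_l|\le2\int_u^\infty t^{2l+1}e^{-t}dt\le4u^{2l+1}e^{-u}.$$
Together these imply $\Delta_l^2\le C2^{-u/4}(2u^4)^l$ for all $l$.

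Given $\mathcal F$, consider the difference between the two truncated laws of $(Y_{ik})_k$. Its density with respect to the standard Gaussian law has squared $L^2$ norm
$$\iint\mathrm E(e^{xx'\rho}\mid\mathcal F)\,d\omega(x)\,d\omega(x')=\sum_l\Delta_l^2\,\mathrm E(\rho^l\mid\mathcal F)/l!.$$
By (B.5), the expectation of this expression is at most
$$C2^{-u/4}\exp(4\delta\sqrt\tau\,u^4+2u^8/D).$$
The $L^2$ norm bounds the $L^1$ norm. Thus, for an absolute constant $C_1$ independent of $\tau$,
$$\delta_j\le C_12^{-u/8}+p^{-9}\quad\text{if }\ \delta_{j-1}\sqrt\tau\,u^4\le1\ \text{ and }\ 1\le u\le\log^2p. \tag{B.7}$$

*Step 4: iteration.* Choose $\tau$ so that $(C_1+1)\sqrt\tau\le1$ and $\tau^{-1/8}\ge384$. Set
$$u_1=\tau^{-1/8},\qquad u_{j+1}=\min(2^{u_j/32},\log^2p).$$
Starting from $\delta_0=1$, induction shows that (B.7) applies at level $j$ with $u=u_j$. Until the cap is reached, $u_{j+1}/64\ge2^{u_j/64}$. Since $r=\log^*p$, we have $u_r=\log^2p$, which proves the lemma. ∎

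### B.3. Completion of the proof

Let $\theta_s$ be the value for $(\Sigma,g^s)$. On $\mathcal G$,
$$0\le\theta_s\le p^{-1}(g^s)^\top\Sigma^{-1}g^s\le C\pi<1.$$
For any $n>p$, we can therefore realize $\Sigma$ and $g^s$ by data $(X,y)$ with $|y|^2=n$. By Lemma B.2 and Markov's inequality, these data satisfy all restrictions of the theorem except with probability $C\pi$.

Permute the columns uniformly, and apply a uniformly random orthogonal transformation of $\mathbb R^n$. An adaptive rule then reads a uniformly random sequence of columns. Except with exponentially small probability, its observations can be simulated from the Gram matrix of $y$ and the Bernoulli sample of rate $q$.

That matrix can in turn be simulated from $\mathcal D_r$ and the vector $(s\sigma_i)$ on layer $r$. Flipping these signs one at a time, Lemma B.3 bounds the total variation distance between $s=1$ and $s=-1$ by $p\delta_r\le2p^{-8}$.

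On $\mathcal G$, the function $g\mapsto p\theta$ is convex, with $4$-Lipschitz gradient $2b^*(g)$. For $v=g^+-g$, this gives
$$p(\theta_+-\theta_-)\ge4v^\top b^*(g)-2|v|^2.$$
Lemma B.1 now yields
$$\mathrm E\{(\theta_+-\theta_-)1_{\mathcal G}\}\ge2a^2RD^r/p\sim2Ra^5.$$

Suppose an estimator has worst-case error $\Delta$ over the restricted class. Truncate it to $[0,C\pi]$, and set it to zero on observations that cannot be realized. For each $s$, its mean is within $\Delta+C\pi^2$ of $\mathrm E(\theta_s1_{\mathcal G})$. Its two means differ by $O(p^{-8})$.

Since $\pi^2=O(r^2a^6)=o(a^5)$, we conclude that $\Delta\ge a^5$ for large $p$. The definition of $a$ gives (3.1). ∎

## C. Proof of Theorem 4

Put $A=(\kappa I-\Sigma)/(\kappa+\lambda)$ and $g'=g/(\kappa+\lambda)$. Then $b^*=Ab^*+g'$ and $\|A\|\le\rho:=\kappa/(\kappa+\lambda)<1$.

Let $\xi_1,\ldots,\xi_{T+1}$ be independent vectors of inclusion marks, each of rate $q=f/(2T+2)$. As in the proof of Theorem 1, they can be drawn inside the observed sample. Put $\Gamma=5/q$ and $\delta_t=\rho^{2t}\Gamma^{-4t}$. Starting from $b_0=0$, solve coordinatewise
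$$b_t+\delta_tb_t^3=A(\xi_tb_{t-1}/q)+g',$$
and set $\hat\theta=\langle g,\xi_{T+1}b_T/q\rangle$.

Write $[v]=(\mathrm E\|v\|_4^4)^{1/4}$, and define
$$e_j=(\xi_{j+1}/q-1)b_j,\qquad w_t=\sum_{j<t}A^{t-j}e_j,\qquad h_t=b_t-w_t-b^*.$$
For any fixed $\|M\|\le1$, the fourth-moment formula for independent sums gives
$$\mathrm E\{(Me_j)_k^4\mid b_j\}\le4q^{-3}\sum_lM_{kl}^2b_{jl}^4.$$
Hence $[w_t]\le2q^{-1}\sum_{j<t}[b_j]$. Young's convolution inequality yields
$$\sum_{t\le T}\Gamma^{-4t}[w_t]^4\le\tfrac1{16}\sum_{t\le T}\Gamma^{-4t}[b_t]^4. \tag{C.1}$$

We have $h_t+\delta_tb_t^3=Ah_{t-1}$. Squaring, and using $x^3(x-z)\ge(x^4-z^4)/4$, gives
$$\mathrm E\|h_t\|_2^2+\tfrac12\delta_t([b_t]^4-[w_t+b^*]^4)\le\rho^2\mathrm E\|h_{t-1}\|_2^2.$$
Multiply by $\rho^{-2t}$ and sum. Since $[w_t+b^*]^4\le8[w_t]^4+8B^4$, (C.1) implies
$$\rho^{-2T}\mathrm E\|h_T\|_2^2+\tfrac14\sum_{t\le T}\Gamma^{-4t}[b_t]^4\le C.$$

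Finally, $\theta^{\rm RR}=\langle g,b^*\rangle$, so
$$\hat\theta-\theta^{\rm RR}=\langle g,h_T\rangle+\sum_{j\le T}\langle A^{T-j}g,e_j\rangle.$$
The $j$th summand has second moment at most $\kappa(qp)^{-1}\mathrm E\max_kb_{jk}^2\le\kappa q^{-1}p^{-1/2}[b_j]^2$. The mean absolute error is therefore at most
$$C(\rho^T+\Gamma^{T+1}p^{-1/4}).$$
Taking $T=\lfloor\log p/(10\log\log p)\rfloor$ proves the theorem. ∎
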